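# When Is Each Prediction-sharing Contract Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two competing firms may exchange predictions during training, during inference, in both phases, or in neither. Gafni, Gradwohl and Tennenholtz asked which of these contracts are individually rational and Pareto-optimal. They answered the question in two symmetric cases, and gave examples beyond them. We solve their correlation model for all nondegenerate accuracies, all costs, and all priors over the correlation: the answer follows from comparing three explicit payoffs of the more accurate firm. We then find the exact set of accuracies and costs at which train-sharing can be uniquely optimal. In their two hypotheses model we find, outside one hyperplane, the exact region in which infer-sharing is uniquely optimal. Finally, we examine their conjecture that large samples behave like infinite data. We confirm it for the correlation model away from ties, and inside the infer-sharing region. It fails in general: on an open set of parameters, full-sharing is uniquely optimal with infinite data, while no-sharing is uniquely optimal at every finite sample size.

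## 1 Introduction

A lender that considers cooperating with a rival has two things to offer. It can disclose how its classifier scored past borrowers, which teaches the rival how the two classifiers relate. It can also disclose the score of each new applicant. Either disclosure may improve lending decisions, and either may cost the lender its advantage. Which agreement should we expect to be signed?

Gafni, Gradwohl and Tennenholtz [4] formalized this question through four contracts: *no-sharing*, *train-sharing*, *infer-sharing* and *full-sharing*. They look for contracts that are individually rational and Pareto-optimal (IRPO), and their main conclusion is that each of the four can be the only such contract.

In their *correlation model*, the accuracies $\alpha\ge\beta$ are known and the correlation between the classifiers is not. No-sharing is optimal when the cost of a bad loan equals the reward from a good one [4, Theorem 1], and full-sharing is optimal when $\alpha=\beta$ [4, Theorem 2]. Train-sharing is uniquely IRPO on some open set [4, Theorem 3], witnessed by a box of width $0.001$ in each accuracy and in the cost. Infer-sharing receives a similar existence theorem in a second model, with *two hypotheses* [4, Theorem 4]. These results leave most parameters undecided. We replace them with necessary and sufficient conditions.

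### 1.1 Our Contribution

Our main result, Theorem 1, determines all IRPO contracts of the correlation model, for an arbitrary prior and allowing for multiple and mixed equilibria. Together with an analysis of the second model, it gives the following picture. Here $c$ is the ratio of cost to reward.

- *Train-sharing* is uniquely IRPO for some prior exactly when $\alpha>\beta$ and $c$ lies in one of at most two explicit intervals (Theorem 2). Such a cost exists if and only if $\alpha\ne\beta$ and $3\beta\ne1+\alpha$. The phenomenon found in [4] thus occurs for almost every pair of accuracies.
- *Full-sharing* is IRPO for every prior exactly when $\alpha=\beta$ or $c\notin\big[\frac{1-\beta}{\alpha+2\beta-1},\frac{\alpha}{1-\alpha}\big)$. For all other parameters, some correlation makes *no-sharing* optimal instead (Theorem 2).
- *Infer-sharing* is uniquely IRPO in the two hypotheses model exactly when four inequalities hold, if we exclude one hyperplane of parameters (Theorem 3). This also repairs [4, Theorem 4]. Its statement is true, but the parameters offered for it in the arXiv version violate firm 2's individual rationality.

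We then take up the informal conjecture of [4, Section 4.1] that the infinite-data conclusions persist with enough data. Theorem 4 proves this for the conclusions of Theorems 1 and 3, away from ties. Theorem 5 gives an open set on which the optimal contract differs at every finite sample size.

### 1.2 Related Work

The models and the solution concept are from [4], the closest earlier work. We know of no later extension of its characterization. That paper also shows that full-sharing dominates infer-sharing in the correlation model, and discovers that both firms can gain when the weaker one learns when to leave the market. We use both ideas.

Gradwohl and Tennenholtz [5] design mediated sharing of inference-time information. Tsoy and Konstantinov [9], Colin-Mourre et al. [2] and Tang et al. [8] study exchanges of training data that improve competitors' models. Basak et al. [1] study how similarity of information affects equilibria, including in congestion games. These works concern other models and do not compare the four contracts.

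Comparing a payoff at the prior with its expectation over posteriors is the method of Kamenica and Gentzkow [6]. Our finite-data arguments track what one firm's sample says about its rival's, a theme of common learning [3]. The discontinuity in Theorem 5 is reminiscent of Rubinstein's [7], although ours comes from participation constraints at rare samples.

## 2 Model

We recall the framework of [4].

**Informational environment.** Nature draws a world from a common prior, and firm $i$ receives a training signal $w_i$ about it. A new example is then drawn from that world. It has a label $t\in\{0,1\}$, a signal $X\in\{A,B\}$ seen by firm 1, and a signal $x\in\{a,b\}$ seen by firm 2. Under $ns$ nothing is shared. Under $ts$ the firms share $(w_1,w_2)$, under $is$ they share $(X,x)$, and under $fs$ they share both.

**Strategies and utilities.** Each firm maps its information to a distribution over actions in $\{0,1\}$. Its utility depends on its action and the label, and is halved if the rival takes the same action. We write $u_i^{ct}(w_i,s)$ for firm $i$'s expected utility given $w_i$, under contract $ct$ and strategy profile $s$.

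**Equilibrium, individual rationality, and Pareto optimality.** We write $ct\succeq ct'$ if, for every $(w_1,w_2)$, some Bayesian equilibrium $s$ under $ct$ satisfies
$$u_i^{ct}(w_i,s)\ge u_i^{ct'}(w_i,s'),\qquad i=1,2,$$
for every equilibrium $s'$ under $ct'$. The dominance is *strict*, written $ct\succ ct'$, if at some $(w_1,w_2)$ we can choose $s$ so that for each $s'$ one of the inequalities is strict. (The paper [4] also describes strictness as $ct\succeq ct'$ without the converse. The two readings agree when equilibrium payoffs are unique.) The relation $\succeq$ is transitive, and $ct\succeq ct'$ excludes $ct'\succ ct$.

A contract is *IR*, called "always IR" in [4], if it is $ns$ or dominates $ns$. It is *IRPO* if it is IR and no contract strictly dominates it.

We allow mixed equilibria. The equilibria we construct can be taken to be pure, so our results also hold for pure equilibria, the setting of [4].

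## 3 Optimal Contracts with Unknown Correlation

In this section the labels are equally likely. Action 0 pays nothing. Action 1, *lending*, pays $R>0$ if $t=1$ and $-cR$ if $t=0$, where $c>0$. Under either label, firm 1's signal is correct with probability $\alpha$ and firm 2's with probability $\beta$, where $A$ and $a$ indicate label 1. We assume $\frac12\le\beta\le\alpha$ and $\frac12<\alpha<1$, and put
$$d=\alpha-\beta,\qquad e=1-\alpha .$$

The correlation $\theta$ between the signals is the same under both labels and has an arbitrary prior. Each $w_i$ is independent of $\theta$, while the pair $(w_1,w_2)$ reveals it. As in the analysis of [4], strategies in this model use training signals only through what they reveal about $\theta$.

It is convenient to replace $\theta$ by
$$y=\beta(1-\alpha)-\theta\sqrt{\alpha(1-\alpha)\beta(1-\beta)}\in[0,e],$$
the probability that only firm 2 is correct. The *value* of a pair of signals is $v_{Xx}=\Pr[Xx\mid1]-c\Pr[Xx\mid0]$, so
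$$\begin{aligned}
v_{Aa}&=(\beta-y)-c(e-y), & v_{Ab}&=(d+y)-cy,\\
v_{Ba}&=y-c(d+y), & v_{Bb}&=(e-y)-c(\beta-y).
\end{aligned}$$
In particular,
$$v_{Ab}-v_{Ba}=(1+c)d\ge0,\qquad v_{Aa}-v_{Bb}=(1+c)(\beta-e)>0.\tag{1}$$
The row and column sums do not depend on $y$:
$$V_A=\alpha-ce\ \ge\ V_a=\beta-c(1-\beta)\ \ge\ V_b=1-\beta-c\beta\ \ge\ V_B=e-c\alpha .$$
Let $T=V_A+V_B=1-c$.

### 3.1 Warm-Up: Known Correlation

Let $\Gamma(y)$ be the game in which $y$ is known and inference-time signals are private. Suppose firm 1 lends on $X$ with probability $p_X$, and firm 2 lends on $x$ with probability $r_x$. After multiplying utilities by $4/R$, the payoffs are
$$U_1=\sum_{X,x}p_X(2-r_x)v_{Xx},\qquad U_2=\sum_{X,x}r_x(2-p_X)v_{Xx}.\tag{2}$$
Their sum is at most $2f(y)$, where $f(y)=\sum_{X,x}v_{Xx}^+$ and $v^+=\max\{v,0\}$.

If the inference-time signals are shared, lending is strictly dominant at pairs of positive value and strictly dominated at pairs of negative value. Each firm then earns $f(y)$ in every equilibrium.

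When firm 1 lends exactly on $A$, firm 2's gain from lending on $x$ is $G_x=v_{Ax}+2v_{Bx}$. Explicitly,
$$G_a=\beta-c(1+\alpha-2\beta)+(1-c)y,\qquad G_b=2-\alpha-\beta-2c\beta-(1-c)y.\tag{3}$$
Define a profile $\sigma(y)$, with payoffs $h_1(y)$ and $h_2(y)$, by the first row of the following table that applies.

| Regime | Condition | Firm 1 lends on | Firm 2 lends on | $h_1$ | $h_2$ |
|---|---|---|---|---|---|
| closed | $V_A\le0$ | nothing | nothing | $0$ | $0$ |
| open | $V_B\ge0,\ G_b>0$ | $A,B$ | $a,b$ | $T$ | $T$ |
| monopoly | $G_a\le0,\ G_b\le0$ | $A$ | nothing | $2V_A$ | $0$ |
| follow | $G_a>0\ge G_b$ | $A$ | $a$ | $V_A+v_{Ab}$ | $G_a$ |
| contrarian | $G_b>0\ge G_a$ | $A$ | $b$ | $V_A+v_{Aa}$ | $G_b$ |
| blanket | $G_a>0,\ G_b>0$ | $A$ | $a,b$ | $V_A$ | $V_A+2V_B$ |

The game may have other equilibria, and the definition of dominance requires control over all of them. Call $y$ *contested* if $c>1$, $V_a\ge0$ and $0<2V_A\le v_{Aa}(y)$. In that case either firm can be the only lender in equilibrium.

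**Lemma 1.** *The profile $\sigma(y)$ is an equilibrium of $\Gamma(y)$, and $h_2(y)\le h_1(y)$. Every equilibrium satisfies $U_1\le h_1(y)$ and $U_2\le f(y)$. It also satisfies $U_2\le h_2(y)$, unless $y$ is contested and $U_1<h_1(y)$. If $y$ is contested, then $h_1(y)=2V_A\le f(y)$.*

The proof is in Appendix A.

### 3.2 Unknown Correlation

Let $\bar y=E[y]$. Payoffs are affine in $y$, so the firms play $\Gamma(\bar y)$ under no-sharing. Under train-sharing they play $\Gamma(y)$ for the realized $y$. Define
$$N=h_1(\bar y),\qquad S=E[h_1(y)],\qquad F=E[f(y)].$$
These are firm 1's best equilibrium payoffs under $ns$, $ts$ and $fs$. Similarly, let $N_2=h_2(\bar y)$ and $S_2=E[h_2(y)]$. We first show that firm 2 does not lose from train-sharing unless firm 1 does.

**Lemma 2.** *If $S\ge N$, then $S_2\ge N_2$.*

*Proof.* If $V_A\le0$, then $h_2=0$. If $V_B<0<V_A$, then $h_2=G_a^++G_b^+$ is convex, and Jensen's inequality applies.

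Suppose $V_B\ge0$. Then $c\alpha\le e$ and $c<1$, so
$$G_a(y)\ge G_a(0)\ge\beta-c\alpha\ge\beta-e>0.\tag{4}$$
Hence only the open and follow regimes occur. In the follow regime $h_2=V_A+2V_B-G_b\ge T$. So if $\bar y$ is open, then $S_2\ge T=N_2$. Otherwise, by (1), the function $h_1-h_2$ attains its maximum $2(1+c)d$ at $\bar y$. This gives $S_2-N_2\ge S-N\ge0$. ∎

Call a contract a *copy* of full-sharing if it has an equilibrium with payoffs $(F,F)$.

**Theorem 1.** *For all $\alpha,\beta,c$ as above and every prior over correlations, the IRPO contracts are:*

1. *full-sharing and its copies, if $F\ge\max\{N,S\}$;*
2. *train-sharing, together with full-sharing and its copies, if $N\le F<S$;*
3. *train-sharing alone, if $F<N\le S$ and $(S,S_2)\ne(N,N_2)$;*
4. *no-sharing alone, if $N>\max\{F,S\}$;*
5. *no-sharing and train-sharing, if $F<N$ and $(S,S_2)=(N,N_2)$.*

The cases are exhaustive and disjoint. The intuition is that firm 2 always weakly prefers full-sharing to every other contract, and accepts train-sharing whenever firm 1 strictly gains from it. Apart from ties, firm 1's ranking therefore decides the outcome.

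The symmetric results of [4] are special cases. If $c=1$ and $\alpha>\beta$, the values do not depend on $y$ and case 5 holds. If $\alpha=\beta$, case 1 holds, as shown in Appendix B.

For an example outside these cases, take $\alpha=0.8$, $\beta=0.75$ and $c=2$. Let $y=0.2$ with probability $\varepsilon$, and $y=0$ otherwise. Then $S=0.45+0.35\varepsilon$ and $F=0.4+0.15\varepsilon$. Moreover, $N=0.45-0.2\varepsilon$ for $\varepsilon<\frac34$, and $N=0.8$ otherwise. Train-sharing is uniquely IRPO for $0<\varepsilon<\frac17$. Both train-sharing and full-sharing are IRPO for $\frac17\le\varepsilon<\frac34$, and no-sharing is uniquely IRPO for $\frac34\le\varepsilon<1$.

We next eliminate the prior. Put
$$c_1=\frac{\beta}{1+\alpha-2\beta},\quad c_2=\frac{1-\alpha+\beta}{2(1-\beta)},\quad c_3=\frac{2-\alpha-\beta}{2\beta},\quad c_4=\frac{1-\beta}{\alpha+2\beta-1},\quad c_5=\frac{1-2\alpha+\beta}{\alpha},$$
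and
$$J=\begin{cases}[c_2,c_1)&\text{if }3\beta>1+\alpha,\\ \emptyset&\text{if }3\beta=1+\alpha,\\ [c_1,\max\{c_2,c_3\})&\text{if }3\beta<1+\alpha.\end{cases}$$

**Theorem 2.** *Let $\frac12<\beta\le\alpha<1$ and $c>0$.*

*(a) Train-sharing is uniquely IRPO for some prior if and only if $\alpha>\beta$ and $c\in J\cup(c_4,c_5]$. A prior on the two extreme correlations then suffices.*

*(b) Full-sharing is IRPO for every prior if and only if $\alpha=\beta$, or $c<c_4$, or $c\ge\alpha/(1-\alpha)$. Otherwise there is a known correlation at which only no-sharing and the identical train-sharing are IRPO.*

The interval $(c_4,c_5]$ is empty when $c_5\le c_4$.

**Corollary 1.** *Fix $\frac12<\beta\le\alpha<1$. Some cost and prior make train-sharing uniquely IRPO if and only if $\alpha\ne\beta$ and $3\beta\ne1+\alpha$. For a fixed cost $c$, some such accuracies and prior do so if and only if $c\ne1$.*

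At $\alpha=0.72$ and $\beta=0.513$ we get $J\approx[0.739,0.814)$, which contains the cost $0.755$ used in [4]. There, firm 2 leaves the market on learning that the correlation is high. The proof of Theorem 2 exhibits other mechanisms as well. For $c>1$, firm 2 leaves on learning that the correlation is *low*. For $c\in(c_4,c_5]$, nobody leaves: news of high correlation makes both firms lend to everyone.

## 4 The "Two Hypotheses" Model

We turn to the second model of [4]. A correct action now pays 1, halved if both firms are correct, and a wrong action pays 0. We multiply utilities by 2. Hypothesis I has probability $\pi\in(0,1)$, and Hypothesis II has probability $1-\pi$. There are four kinds of examples.

| Probability | $t$ | $x$ | $X$ under I | $X$ under II |
|---|---|---|---|---|
| $\kappa$ | 1 | $a$ | $A$ | $B$ |
| $M=(1-\kappa)\mu$ | 0 | $a$ | $B$ | $A$ |
| $L_I=(1-\kappa)\lambda$ | 0 | $b$ | $A$ | $A$ |
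| $L_{II}=(1-\kappa)(1-\lambda-\mu)$ | 0 | $b$ | $B$ | $B$ |

This is the specification used in the proofs of [4]: the label is 1 exactly on $Aa$ under I, and exactly on $Ba$ under II. We assume that all four probabilities are positive, and write $L=L_I+L_{II}$. With infinite data, firm 1's training signal reveals the hypothesis and firm 2's reveals nothing.

**Theorem 3.** *Suppose $M\ne2\kappa$. Infer-sharing is uniquely IRPO if and only if, possibly after interchanging the two hypotheses and the signals $A,B$,*
$$L_{II}<\kappa,\qquad L_I>2\kappa,\qquad M>2\kappa,\qquad \Delta:=\pi\kappa-(1-\pi)(M+L_{II})\ge0.\tag{5}$$

The intuition is that firm 1's signal must be sharp under the *unlikely* hypothesis and weak under the likely one. The first property makes firm 1 reject full-sharing. The second leaves room for both firms to gain when they pool inference-time signals and firm 2 bets on the likely hypothesis.

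The box in the proof of [4, Theorem 4] has the opposite shape, with $\pi>\frac12$ and $L_I<\kappa$. In that box firm 2 always plays 0, under both $ns$ and $is$. It nevertheless loses from infer-sharing, because it no longer profits from firm 1's false positives. By (8) and (9) in Appendix C, its payoff drops from $1-\kappa+\pi L_I$ to $1-\kappa$. A valid witness is a neighborhood of $\pi=0.9$ and $(\kappa,M,L_I,L_{II})=(0.1,0.3,0.55,0.05)$.

## 5 Beyond the Infinite-data Model

Suppose now that training consists of $n$ independent examples from the realized world. Each firm's training signal lists its own signal and the label on every example. Sharing the training signals reveals the whole sample. The case $n=1$ of the two hypotheses model is studied in [4].

**Theorem 4.** *(a) In the correlation model, suppose that $N,S,F$ are distinct and that the prior has no atom at a discontinuity of $h_1$. For all sufficiently large $n$, the IRPO contracts are those given by Theorem 1.*

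*(b) In the two hypotheses model, suppose that (5) holds with $\Delta>0$. For all sufficiently large $n$, infer-sharing is uniquely IRPO.*

Consistency of posteriors is not enough to prove this, since individual rationality must hold at every training signal, however unlikely. Indeed, the corresponding statement is false elsewhere.

**Theorem 5.** *On a nonempty open set of parameters of the two hypotheses model, full-sharing is uniquely IRPO with infinite data, and no-sharing is uniquely IRPO for every $n\ge1$.*

The reason is that firm 2 sometimes knows that the sample carries no evidence about the hypothesis. Firm 1 cannot tell, and may draw a confident conclusion from it. Firm 2 then prefers to keep its sample private and profit from its rival's mistakes.

## 6 Discussion

Train-sharing can be uniquely optimal for almost all accuracies, but only in specific ranges of costs. Infer-sharing requires the informed firm's advantage to lie in the unlikely world. Two questions remain.

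- Lemma 1 uses the assumptions of [4] that accuracies and correlation are the same under both labels. What replaces Theorem 1 for arbitrary confusion matrices?
- The samples that drive Theorem 5 have exponentially small probability. How does the picture change if contracts are signed before training?

## A Proofs for Known Correlation

**Proof of Lemma 1.** The difference $h_1-h_2$ is zero in the closed and open regimes. In the other four it equals, in order,
$$2V_A,\qquad 2(v_{Ab}-v_{Ba}),\qquad 2(v_{Aa}-v_{Bb}),\qquad -2V_B.$$
Each is nonnegative, by (1) and the order of the rows. Since $h_1+h_2\le2f$, we also have $h_2\le f$.

By (2), the gains from lending on $X$ and on $x$ are, respectively,
$$V_X+\sum_x(1-r_x)v_{Xx}\qquad\text{and}\qquad V_x+\sum_X(1-p_X)v_{Xx}.$$

*Case 1: $c>1$.* Here $v_{Ba}\le0$, $v_{Bb}<0$ and $V_b<0$. Thus $p_B=0$ in every equilibrium. The gain on $x$ is then $(2-p_A)V_x+p_Av_{Bx}$, so $r_b=0$ and $G_b<0$. Writing $p=p_A$, $r=r_a$ and $m=v_{Aa}$, we have
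$$U_1=p(2V_A-rm),\qquad U_2=r(2V_a-pm),\qquad G_a=2V_a-m.$$

If $V_a<0$, the gain on $a$ is negative for all $p$. So $r=0$ and $G_a<0$, the profile $\sigma$ is an equilibrium, and all equilibria pay $(2V_A^+,0)=(h_1,h_2)$.

If $V_a\ge0$, then $m\ge V_a\ge0$ and $V_A\ge0$. There are three possibilities.

- If $V_A=0$, then $V_a=0$ and no payoff is positive. The closed profile is an equilibrium and is best for both firms.
- If $V_A>0$ and $m<2V_A$, then $p=1$. Firm 2 best-responds and earns $G_a^+=h_2$. The profile $\sigma$ uses its smallest best response, which maximizes $U_1$.
- If $y$ is contested, then $G_a\le0$, and $\sigma$ is the monopoly equilibrium. Both payoffs are always at most $2V_A\le m\le f$. Moreover, $U_1=2V_A$ forces $r=0$, and so $U_2=0=h_2$.

*Case 2: $c\le1$ and $V_B<0$.* For $c\le1$ we have $v_{Aa}>0$ and $v_{Ab}\ge0$, so $p_A=1$. If $v_{Bx}>0$, then firm 2's gain $v_{Ax}+(2-p_B)v_{Bx}$ is positive. Hence every best response of firm 2 satisfies $(1-r_x)v_{Bx}\le0$ for both $x$. Against it, firm 1's gain on $B$ is at most $V_B<0$.

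The equilibria are therefore exactly the profiles in which firm 1 lends on $A$ alone and firm 2 best-responds. They have $U_2=G_a^++G_b^+=h_2$ and $U_1=2V_A-\sum_xr_xv_{Ax}$. The latter is largest at $\sigma$.

*Case 3: $V_B\ge0$.* Here $c<1$, so again $p_A=1$. Put $s=1-p_B$ and $z=1-r_b$. Firm 2's gain on $x$ is $(1-s)V_x+sG_x$. Since $V_a>0$, (4) gives $r_a=1$.

If $G_b>0$, then $2V_b=G_b+v_{Ab}>0$, so $z=0$. Firm 1's gain on $B$ is then $V_B\ge0$, so $sV_B=0$. The open profile is an equilibrium, and every equilibrium pays $(T,T)$.

If $G_b\le0$, then $s=z=1$ is an equilibrium, because firm 1's gain on $B$ is $V_B+v_{Bb}\le G_b\le0$. This equilibrium is $\sigma$. In any equilibrium each firm earns its best-response payoff, so
$$U_1=\max\{V_A+zv_{Ab},\ T+zV_b\},\qquad U_2=\max\{V_a+sv_{Ba},\ T+sV_B\}.$$
We have $V_b\ge V_B\ge0$ and $v_{Bb}=G_b-V_b\le0$, and hence $v_{Ba}=V_B-v_{Bb}\ge0$. Both expressions are thus nondecreasing in $s$ and $z$, and are largest at $\sigma$. ∎

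## B Proofs for Unknown Correlation

**Proof of Theorem 1.** Under every contract the payoffs sum to at most $2F$. So neither full-sharing nor a copy of it is strictly dominated.

Infer-sharing pays each firm $f(\bar y)$, and $f(\bar y)\le F$ by convexity. It is therefore either a copy or strictly dominated by $fs$. Whatever it dominates, weakly or strictly, $fs$ dominates in the same sense.

By Lemma 1, firm 1's best equilibrium payoffs under $ns$ and $ts$ are $N$ and $S$, while firm 2 never gets more than $F$. This gives:

(i) $fs\succeq ns$ if and only if $F\ge N$, and $fs\succeq ts$ if and only if $F\ge S$. Each dominance is strict unless the dominated contract is a copy.

Case 1 follows. If $\bar y$ is contested, then $h_1\le2V_A=N$ everywhere and $N\le f(\bar y)$, so we are in case 1. In the other cases, therefore, $(N,N_2)$ bounds the payoffs of all no-sharing equilibria. Lemma 2 then gives:

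(ii) $ts\succeq ns$ if and only if $S\ge N$. The dominance is strict if and only if, in addition, $(S,S_2)\ne(N,N_2)$.

For the last "only if", a train-sharing equilibrium that pays firm 1 the amount $S$ has $U_1=h_1(y)$ almost surely. By Lemma 1, it pays firm 2 at most $S_2$.

In cases 2, 3 and 5, train-sharing is IR by (ii). Since $S>F$, neither $fs$ nor $is$ dominates it, so it is IRPO. In case 4 it is not IR. Full-sharing and its copies are IR in case 2, whereas neither $fs$ nor $is$ is IR in cases 3–5. Finally, no-sharing is strictly dominated by $ts$ in cases 2 and 3, and by no contract in cases 4 and 5. ∎

**Proof of Theorem 2.** By (3), the quantities $G_a(0)$, $G_a(e)$, $G_b(0)$ and $G_b(e)$ are strictly decreasing in $c$. They vanish at $c_1$, $c_2$, $c_3$ and $c_4$, respectively. Both $c_1-1$ and $c_2-1$ have the sign of $3\beta-1-\alpha$. Also $c_3<1$, and $\beta>\frac12$ gives $c_4<\frac1{2\alpha}<c_1$.

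*Equal accuracies.* Let $\alpha=\beta$. We claim that $h_1\le f$ everywhere. This is immediate in the closed, open and blanket regimes. In the follow regime, $h_1=h_2\le f$. In the remaining regimes $V_A>0$ and $G_a=2V_A-v_{Aa}\le0$. Then $v_{Ab}<0$, so $c>1$, the regime is monopoly, and $h_1=2V_A\le v_{Aa}\le f$.

Thus $S\le F$ and $N\le f(\bar y)\le F$, and case 1 of Theorem 1 holds for every prior. From now on, let $d>0$.

*Three observations.* First,
$$c\le1\ \Longrightarrow\ f(y)<h_1(y)\ \text{ in the monopoly, follow and contrarian regimes.}\tag{6}$$
Indeed, $f=V_A+v_{Ba}^++v_{Bb}^+$, and $G_x\le0$ implies $v_{Bx}^+=0$. It remains to note that $V_A>0$ and, by (1), $v_{Ba}^+<v_{Ab}$ and $v_{Bb}^+<v_{Aa}$.

For the other two observations, let $\ell_1,\ell_2$ be the affine payoff formulas of a given regime, extended to all of $[0,e]$.

**(N)** Take the regime of $\bar y$. If $h_1<\ell_1$ at every point outside it, then case 3 of Theorem 1 fails. This is because $S-N=E[h_1-\ell_1]$. So $S\ge N$ forces $y$ to lie in that regime almost surely, and then $(S,S_2)=(N,N_2)$. In particular, case 3 fails when a single regime covers $[0,e]$, as happens for $c=1$.

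**(P)** Let $\{y_0,y_1\}=\{0,e\}$, and take the regime of $y_0$. Suppose that it contains all points of $[0,e]$ near $y_0$, and that $f(y_0)<h_1(y_0)$. Suppose also that either $h_1(y_1)>\ell_1(y_1)$, or $h_1(y_1)=\ell_1(y_1)$ and $h_2(y_1)>\ell_2(y_1)$. Then case 3 holds for the prior with a small mass $\varepsilon>0$ on $y_1$ and the rest on $y_0$. Indeed,
$$S-N=\varepsilon\big(h_1(y_1)-\ell_1(y_1)\big),\qquad S_2-N_2=\varepsilon\big(h_2(y_1)-\ell_2(y_1)\big),$$
and $N-F\to h_1(y_0)-f(y_0)>0$ as $\varepsilon\to0$.

*Part (a), for $c>1$.* Either every point is closed, or only the follow and monopoly regimes occur. By (N), case 3 requires both of the latter to occur. Since $G_a$ decreases in $y$, this means $G_a(0)>0\ge G_a(e)$, that is, $c_2\le c<c_1$.

Conversely, for such $c$ we have $v_{Aa}(y)\ge v_{Aa}(0)\ge G_a(0)>0$ and $v_{Ab}(0)=d$. So $V_A>0$ and $f(0)=V_A<V_A+d=h_1(0)$. For the follow regime, $h_1(e)-\ell_1(e)=v_{Aa}(e)>0$. Apply (P) with $y_0=0$.

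*Part (a), for $c<1$ and $V_B<0$.* Now $G_a$ increases in $y$ and $G_b$ decreases.

If $c<c_1$, only the follow and blanket regimes occur. When $\bar y$ is blanket, $N=V_A\le F$. When $\bar y$ is follow, (N) applies because $v_{Ab}>0$. If instead $c\ge\max\{c_2,c_3\}$, every point is monopoly. So case 3 requires $c_1\le c<\max\{c_2,c_3\}$.

Conversely, take $c<1$ in this range. Then $G_a(0)\le0$, which implies $V_B<0$ by (4). Also $G_b(e)<0$, since $c>c_4$.

- If $c<c_2$, then $e$ and nearby points are follow, while $0$ is monopoly or contrarian. Hence $h_1(0)-\ell_1(0)\ge v_{Aa}(0)-v_{Ab}(0)>2\beta-1>0$. Apply (6) and (P) with $y_0=e$.
- If $c_2\le c<c_3$, then $0$ and nearby points are contrarian, while $e$ is monopoly. Hence $h_1(e)-\ell_1(e)=v_{Ab}(e)>0$. Apply (6) and (P) with $y_0=0$.

By the signs of $c_1-1$, $c_2-1$ and $c_3-1$, the costs found so far form exactly $J$.

*Part (a), for $V_B\ge0$.* By (4), only the open and follow regimes occur. If $\bar y$ is open, then $N=T\le F$. So suppose $\bar y$ is follow.

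If $c\le c_4$, then $G_b>0$ on $[0,e)$. This forces $\bar y=e$, so the prior is a point mass and case 3 fails. If $c>c_5$, then $V_B<d$, so $T<V_A+v_{Ab}$ everywhere and (N) applies. Thus case 3 requires $c_4<c\le c_5$.

Conversely, for such $c$ we have $V_B\ge d>0$ and $G_b(e)<0<V_b+V_B+cd=G_b(0)$. So $e$ and nearby points are follow, and $0$ is open. Moreover,
$$h_1(0)-\ell_1(0)=V_B-d\ge0,\qquad h_2(0)-\ell_2(0)=V_B-d+2(1+c)d>0.$$
Apply (6) and (P) with $y_0=e$.

*Part (b).* By Theorem 1, full-sharing is IRPO exactly when $F\ge N$. If $h_1\le f$ everywhere, this holds for all priors by convexity of $f$. If $h_1(y)>f(y)$ for some $y$, the point mass at $y$ is in case 5. We check which alternative holds.

- If $c\ge\alpha/(1-\alpha)$, every point is closed, so $h_1\le f$.
- If $c<c_4$, then $G_a,G_b>0$ everywhere. So $h_1\in\{T,V_A\}$, and $h_1\le f$.
- If $c_4\le c\le1$, the point $e$ is follow or monopoly, and (6) gives $h_1(e)>f(e)$.
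- If $1<c<\alpha/(1-\alpha)$, take the least $y\in[0,e]$ with $v_{Aa}(y)\ge0$. It exists because $v_{Aa}(e)>0$. At this point $v_{Ab}$ equals $d$ or $V_A$, and so is positive. The regime is follow or monopoly, and $f(y)=V_A<h_1(y)$. ∎

**Proof of Corollary 1.** Evaluating $G_a(e)-G_a(0)=(1-c)e$ at $c=c_1$ shows that $c_2-c_1$ has the sign of $1-c_1$. So $J\ne\emptyset$ whenever $3\beta\ne1+\alpha$. If $\alpha=3\beta-1$, then $c_5-c_4$ has the sign of
$$(3-5\beta)(5\beta-2)-(1-\beta)(3\beta-1)=-(2\beta-1)(11\beta-5)<0,$$
so both intervals are empty. This proves the first statement.

The cost $c=1$ lies in neither interval. For $c>1$, start with $\alpha=\beta$ and $\beta/(1-\beta)=c'$, where $c'$ is slightly above $c$. Then $c_2=(1+c')/2<c<c'=c_1$. For $c<1$, start with $\alpha=\beta$ and $(1-\beta)/\beta=c'$ slightly above $c$. Then $c_4=c'/(2-c')<c<c'=c_5$. In both cases, increase $\alpha$ slightly. ∎

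## C Proofs for the Two Hypotheses Model

We first compute the payoffs. A correct action earns 1 if the rival is also correct, and 2 otherwise. Let $U_1(H)$ be firm 1's payoff given hypothesis $H$.

*No-sharing.* Firm 2 plays 0 on $b$. Firm 1 plays 0 on $B$ under I, and on $A$ under II. Let $p_H$ be the probability that firm 1 plays 1 on its other signal under $H$, and let $\bar p=\pi p_I+(1-\pi)p_{II}$. Let $r$ be the probability that firm 2 plays 1 on $a$.

Firm 1 compares $\kappa(2-r)$ from action 1 with $L_H$ from action 0. Firm 2 compares $\kappa(2-\bar p)$ from action 1 with $M$ from action 0. In an equilibrium $(p_I,p_{II},r)$, therefore,
$$U_1(H)=1+Mr+\max\{\kappa(1-r)-L_H,\ -\kappa\},\tag{7}$$
$$U_2=L+\max\{\kappa(2-\bar p),M\}+\pi p_IL_I+(1-\pi)p_{II}L_{II}.\tag{8}$$

*Train-sharing.* The comparisons are the same, except that firm 2 knows $H$ and uses $p_H$ in place of $\bar p$.

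*Full-sharing.* Both firms are always correct, and each earns 1.

*Infer-sharing.* Firm 1 is always correct. Firm 2 compares $\pi\kappa$ with $(1-\pi)M$ on $Aa$, and $(1-\pi)\kappa$ with $\pi M$ on $Ba$. Hence
$$U_2^{is}=L+\max\{\kappa,\ M,\ \pi(\kappa+M),\ (1-\pi)(\kappa+M)\}<1.\tag{9}$$
If $\pi(\kappa+M)>\max\{\kappa,M\}$, firm 2's unique best response is to *bet on I*, that is, to play 1 exactly on $Aa$. In that case $U_1^{is}(I)=1$ and $U_1^{is}(II)=1+\kappa+M$.

**Proof of Theorem 3.** *Sufficiency.* Under (5), dominance gives $(p_I,p_{II},r)=(0,1,0)$ under both $ns$ and $ts$. The payoffs are
$$U_1(I)=1-\kappa,\qquad U_1(II)=1+\kappa-L_{II},\qquad U_2=1-\kappa+(1-\pi)L_{II}.\tag{10}$$
Since $U_1(II)>1$, full-sharing is not IR. The condition $\Delta\ge0$ gives $\pi(\kappa+M)>M>\kappa$, so under $is$ firm 2 bets on I. It gains $\Delta$ relative to (10), and firm 1 gains strictly under both hypotheses. So $is$ strictly dominates $ns$ and $ts$. It is not dominated by $fs$, which would otherwise be IR.

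*Necessity.* Let infer-sharing be uniquely IRPO, and name the hypotheses so that $\pi\ge\frac12$.

We first note that $fs$ is not IR. By (9), $is\not\succeq fs$. So if $fs$ were IR, it would be IRPO unless $ts\succ fs$, and in that case $ts$ would be IRPO.

Since $is$ is IR, every no-sharing equilibrium satisfies
$$\max\{\kappa(2-\bar p),M\}+\pi p_IL_I+(1-\pi)p_{II}L_{II}\le\max\{\kappa,M,\pi(\kappa+M)\},\tag{11}$$
and in particular $U_2<1$. Since $fs$ is not IR, some no-sharing equilibrium $s^*$ has $U_1(H)>1$ for some $H$.

*Step 1: $\pi(\kappa+M)>\max\{\kappa,M\}$.* Otherwise (11) forces $p_I=p_{II}=0$ and $2\kappa\le M$. Since $M\ne2\kappa$, we get $r=0$. Then $U_1(H)=1-\kappa$ for both $H$, contrary to the existence of $s^*$.

Thus the right side of (11) is $\pi(\kappa+M)$, and $U_1^{is}(I)=1$. By individual rationality and (7), every no-sharing equilibrium satisfies
$$Mr\le\kappa,\qquad \kappa(1-r)+Mr\le L_I.\tag{12}$$
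Hence $s^*$ has $U_1(II)>1$. By (7) and (12), this means $L_{II}<\kappa(1-r)+Mr\le\kappa(2-r)$, so $p_{II}=1$ in $s^*$.

*Step 2: $M>\kappa$ and $L_I\ge\kappa$.* If $M\le\kappa$, then (12) gives $L_I\ge M$. The left side of (11) at $s^*$ is then at least
$$\kappa+\pi(1-p_I)\kappa+\pi p_IM\ge\kappa+\pi M>\pi(\kappa+M),$$
a contradiction. So $M>\kappa$, and (12) gives $L_I\ge\kappa$.

*Step 3: $L_{II}<\kappa$, and every no-sharing equilibrium has $p_{II}=1$ and $r=0$.* Suppose an equilibrium has $p_{II}=1$ and $r>0$. Then $M\le\kappa(2-\bar p)\le\kappa(1+\pi)$. Consider the profile with $r=1$, $p_I=0$, and $p_{II}$ a pure best response. It is an equilibrium, since $L_I\ge\kappa$ and its $\bar p$ is at most $1-\pi$. But it violates (12).

So $s^*$ has $r=0$, which gives $L_{II}<\kappa$. This makes $p_{II}=1$ strictly dominant, and hence $r=0$ in every equilibrium.

*Step 4: $L_I>2\kappa$ and $\Delta\ge0$.* If $L_I\le2\kappa$, then $(1,1,0)$ is an equilibrium. The left side of (11) there is at least $M+\pi\kappa>\pi(\kappa+M)$, a contradiction. So $L_I>2\kappa$, the unique equilibrium is $(0,1,0)$, and (11) reads $\Delta\ge0$.

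*Step 5: $M>2\kappa$.* Otherwise $\kappa<M<2\kappa$. Under $ts$ we still have $p_I=0$ and $p_{II}=1$, and firm 2 plays 1 on $a$ exactly under I. Relative to (10), firm 2 gains $\pi(2\kappa-M)$, the payoff $U_1(II)$ is unchanged, and $U_1(I)$ rises to $1+M-\kappa>1$. So $ts$ is IR. No other contract gives firm 1 more than 1 under I, so $ts$ is IRPO. This contradicts uniqueness. ∎

## D Proofs for Finite Data

**Proof of Theorem 4(a).** Each firm's sample is independent of $y$, so the games under $ns$ and $is$ are unchanged. Under $ts$ and $fs$, the posterior mean $y_n=E[y\mid w_1,w_2]$ takes the place of $y$. Note that $E[y_n\mid w_i]=\bar y$. Define
$$S(w_i)=E[h_1(y_n)\mid w_i],\qquad F(w_i)=E[f(y_n)\mid w_i].$$

We show that these converge to $S$ and $F$ uniformly in $w_i$. Condition on $w_1$ and $y$. For each example, let $\xi$ indicate that firm 2 is correct. Record $e\xi$ if firm 1 is wrong, and $\beta-\alpha\xi$ if it is correct. The records are independent, with mean $y$ and variance at most $\frac14$. When conditioning on $w_2$ instead, let $\xi$ indicate that firm 1 is wrong. Record $\beta\xi$ if firm 2 is correct, and $e-(1-\beta)\xi$ otherwise. These records have the same properties.

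The posterior mean has no larger mean squared error than the average record, so $E[(y_n-y)^2\mid w_i]\le1/(4n)$. For $g\in\{h_1,f\}$ and $\delta>0$, it follows that
$$E\big[|g(y_n)-g(y)|\ \big|\ w_i\big]\le E\Big[\sup_{|y'-y|\le\delta}|g(y')-g(y)|\Big]+\frac{\sup|g|}{2n\delta^2}.$$
Both functions are bounded and continuous at almost every $y$ under the prior. Letting $n\to\infty$ and then $\delta\to0$ proves uniform convergence.

So for large $n$, the numbers $N,S(w_i),F(w_i)$ are ordered like $N,S,F$, for both $i$ and every $w_i$. Apply Lemmas 1 and 2 to the law of $y_n$ given $w_1$ for firm 1, and given $w_2$ for firm 2. As in Appendix B,
$$fs\succ ns\iff F>N,\qquad fs\succ ts\iff F>S,\qquad ts\succ ns\iff S>N.$$
When an inequality is reversed, even weak dominance fails.

Next, $ts$ never strictly dominates $fs$. This is clear if $F>S$. If $S>F$, then given $w_2$ there is positive probability that $h_1(y_n)>f(y_n)$. Such a point is not contested, so $U_2\le h_2<f$ there. Firm 2 therefore gets less than $F(w_2)$.

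Finally, Jensen's inequality gives $f(\bar y)\le F(w_i)\le F$. So $is$ has the same payoffs as $fs$ if $f(\bar y)=F$, and is otherwise strictly dominated by it for large $n$. These relations yield the IRPO contracts listed in Theorem 1. ∎

The last two proofs concern parameters with $L_{II}<2\kappa<\min\{L_I,M\}$, and use the following facts. Firm 2's sample has the same law under both hypotheses, so its posterior is the prior. Under $ns$ and $ts$ it always plays 0, because $M>2\kappa$. Let $q$ be firm 1's posterior probability of I. Under these two contracts, firm 1 plays 0 on $A$, because $L_I>2\kappa$. It plays 1 on $B$ if
$$(1-q)(2\kappa-L_{II})>q(L_{II}+M),\tag{13}$$
and 0 if the inequality is reversed. A sample containing a positive label reveals the hypothesis to firm 1.

**Proof of Theorem 4(b).** Say that firm 1 is *convinced* of a hypothesis if its own sample gives that hypothesis probability at least $1-\delta$. Fix $\delta>0$ so small that, under both $ns$ and $is$, a convinced firm 1 acts as it would under certainty. This is possible because those actions are strictly optimal under certainty, whatever firm 2 does.

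*Claim.* Conditionally on $w_2$, and uniformly in $w_2$, each of the following has probability $1-o(1)$.

1. Under II, firm 1 is convinced of II.
2. Under I, firm 1 is convinced of one of the two hypotheses.
3. Under I, if $w_2$ has no positive label and exactly one $a$, firm 1 is convinced of II.

To prove the claim, we may assume that $w_2$ has no positive label. Let it contain $j$ signals $a$. Put $\gamma_A=\log(1+M/L_I)$ and $\gamma_B=\log(1+M/L_{II})$. Firm 1's log-likelihood ratio $\Lambda$ in favor of II gains $\gamma_A$ from each $A$ and loses $\gamma_B$ from each $B$. There is a constant $K$ such that firm 1 is convinced of II when $\Lambda>K$, and of I when $\Lambda<-K$.

Let $Z_m$ be a sum of $m$ independent steps, each equal to $\gamma_A$ with probability $L_I/L$ and to $-\gamma_B$ otherwise. Given $w_2$, the ratio $\Lambda$ is distributed as $Z_{n-j}+j\gamma_A$ under II, and as $Z_{n-j}-j\gamma_B$ under I. The mean step
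$$\gamma=\frac{L_I\log(1+M/L_I)-L_{II}\log(1+M/L_{II})}{L}$$
is positive, since $z\log(1+M/z)$ increases in $z$ and $L_I>L_{II}$.

Under II, $\Lambda$ has mean at least $\gamma n$ and variance $O(n)$, so Chebyshev's inequality gives item 1. Item 3 follows in the same way, with mean $\gamma(n-1)-\gamma_B$. For item 2, if $n-j<\sqrt n$, then $\Lambda\le\gamma_A\sqrt n-\gamma_B(n-\sqrt n)<-K$ for large $n$. Otherwise, the event $|\Lambda|\le K$ confines a $\mathrm{Bin}(n-j,L_I/L)$ variable to a bounded number of values, each of probability $O(n^{-1/4})$. This proves the claim.

*Firm 2 prefers infer-sharing.* Let $\eta$ be the probability, given I and $w_2$, that firm 1 is convinced of II. By the claim,
$$U_2^{ns}(w_2)=1-\kappa+(1-\pi)L_{II}+\pi\eta(L_{II}+M)+o(1).\tag{14}$$
Consider any equilibrium under $is$. On $Aa$, action 1 contributes at least $\pi\kappa$ to firm 2's payoff. By item 1, action 0 contributes $(1-\pi)M+o(1)$, which is smaller for large $n$. On $Ba$, action 0 contributes at least $\pi M$, and action 1 at most $2(1-\pi)\kappa$. The former is larger, since (5) implies $\pi>\frac12$.

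So for large $n$, firm 2 bets on I at every $w_2$, and earns $L+\pi(\kappa+M)(1+\eta)+o(1)$. Subtracting (14) leaves
$$\Delta+\pi\eta(\kappa-L_{II})+o(1)>0.$$

*Firm 1 does not lose.* Against a rival that bets on I, firm 1 can play 0 on $Aa$ and on $b$, and optimize on $Ba$. This yields
$$L+2(1-q)M+\max\{qM,\ 2(1-q)\kappa\}\ \ge\ L_I+(1-q)M+\max\{L_{II}+qM,\ 2(1-q)\kappa\}.$$
The right side is its no-sharing payoff. Hence $is\succ ns$.

*The other contracts are not IR.* If firm 1's sample contains $(B,1)$, it earns $1+\kappa-L_{II}>1$ under $ns$, and 1 under $fs$. So $fs$ is not IR. If $w_2$ is as in item 3, the pooled sample reveals the hypothesis, and $ts$ pays firm 2 the amount $1-\kappa+(1-\pi)L_{II}$. This is less than (14) for large $n$, since $\eta\to1$. So $ts$ is not IR.

By transitivity, neither $fs$ nor $ts$ dominates $is$. Infer-sharing is therefore uniquely IRPO. ∎

**Proof of Theorem 5.** Consider the open set defined by
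$$\kappa<L_{II}<2\kappa<L_I,\qquad(1-\pi)L_{II}<\kappa,\qquad\min\{\pi,1-\pi\}M>2\kappa,$$
$$(1-\pi)(L_I+M)(2\kappa-L_{II})>\pi L_I(L_{II}+M).\tag{15}$$
It contains the point $\pi=\frac15$, $(\kappa,M,L_I,L_{II})=\frac1{200}(10,158,21,11)$.

*Infinite data.* Both $ns$ and $ts$ have the payoffs (10), all of which are now below 1. So $fs$ strictly dominates both. By (9), $is$ pays firm 2 only $1-\kappa$, and so it is not IR and does not dominate $fs$. Full-sharing is uniquely IRPO.

*Finite data.* Fix $n\ge1$, and let $w_2$ consist of $n$ copies of $(b,0)$. The pooled sample then has the same likelihood under both hypotheses. Under $ts$ and $fs$, at every inference-time observation that is compatible with $t=1$, action 0 contributes at least $\min\{\pi,1-\pi\}M$, and action 1 at most $2\kappa$. Both firms therefore always play 0, and firm 2 earns $1-\kappa$.

Under $ns$, given the same $w_2$, firm 1's sample consists of $n$ copies of $(A,0)$ with positive probability. Its posterior odds on II are then $\frac{1-\pi}{\pi}(1+M/L_I)^n$. By (15), inequality (13) holds, so firm 1 plays 1 on $B$. Firm 2 is then the only correct firm with positive probability, and earns strictly more than $1-\kappa$. Hence neither $ts$ nor $fs$ is IR.

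Now let $w_2$ contain a positive label. Firm 1 then knows the hypothesis, so firm 2's payoffs are those of the infinite-data model: $1-\kappa+(1-\pi)L_{II}$ under $ns$, and $1-\kappa$ under $is$. So $is$ is not IR either.

No other contract dominates no-sharing, which is therefore uniquely IRPO. ∎
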